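# Backstepping on the Square with Finitely Many Actuators: A Short Stability Proof by Harmonic Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vazquez (2025) designed a backstepping feedback for the reaction-diffusion equation on the square, acting on one edge through finitely many $L^2$ shape functions. His main theorem asserts a prescribed decay rate in $H^1$ when enough Fourier modes are controlled and a rank condition holds. Under the same hypotheses, we give a short proof of this estimate for every $H^1$-valued solution whose initial state satisfies the boundary conditions. The proof subtracts the harmonic extension of the input and squares a scalar ODE. We also show that the estimate fails for every other solution starting in $H^1$. In particular, piecewise constant actuators drive some smooth states out of $H^1$. In the $L^2$ norm, under the same hypotheses, all solutions decay at the prescribed rate.

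**Keywords:** backstepping; boundary control; reaction-diffusion equation; finite-dimensional actuation.

## 1. Introduction

### 1.1. Backstepping with finitely many boundary actuators

Backstepping stabilizes a one-dimensional reaction-diffusion equation by mapping it to a stable heat equation with a Volterra transformation [10]. Higher-dimensional versions exist for parallelepipeds [7], balls [13] and some domains without symmetry [2]. They use an input that can be chosen freely along the controlled boundary.

Vazquez [12] treated the square when the input is a combination of finitely many prescribed shape functions. His feedback applies backstepping to the first $N$ transverse modes. The actuators also excite all the higher modes, and the task is to bound this spillover. The argument for [12, Theorem 2], which is the only one we know of, uses two Lyapunov functions per mode. It estimates the boundary flux through second derivatives and then tunes three parameters to combine the modes. (All references to [12] are to its arXiv version.)

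Another way to treat a Dirichlet input is to lift it into the domain. This classical device [3] is central to spectral stabilization [11, 5, 1, 8]. The work closest to ours is that of Lhachemi, Munteanu and Prieur [6] and Ouchdiri et al. [9], who use a lifting to obtain $H^1$ and $H^2$ estimates for other controllers. Their inputs come from finite-dimensional systems, and their initial states lie in $H^2$. Here the input comes from $N$ PDEs, the initial state lies in $H^1$, and the shape functions are only square integrable.

### 1.2. Contribution and outline

We apply lifting to the feedback of [12]. Section 2 sets up the closed loop and verifies two standard changes of variables. No result of [12] is used.

Section 3 proves the $H^1$ estimate, with the hypotheses and decay rate of [12], in three steps:

1. The transformed low modes solve the heat equation, so their time derivative is square integrable.
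2. After lifting, the high modes solve scalar ODEs with square integrable forcing.
3. The lifted input ranges over a finite-dimensional space, where all norms are equivalent.

The statement in [12] does not specify a class of solutions. We prove it for $H^1$-valued solutions whose initial state satisfies the boundary conditions. Section 4, which is not needed for that proof, shows that the inequality is false for every other solution starting in $H^1$. It also determines which actuators keep the state in $H^1$, and proves well-posedness and decay in $L^2$. Section 5 concludes.

## 2. The Closed-Loop System on the Square

### 2.1. Control law and solutions

Let $Q=(0,1)^2$ and $\epsilon,\lambda>0$. The plant is

$$
\begin{aligned}
&u_t=\epsilon(u_{xx}+u_{yy})+\lambda u \quad\text{in } Q,\\
&u(t,1,y)=U(t,y),\qquad u=0\ \text{on the other three edges.}
\end{aligned}\tag{2.1}
$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products. The $n$-th mode of a function $f$ is $f_n=2\int_0^1 f\sin(n\pi y)\,dy$, and $P$ is the orthogonal projection onto the modes $n\le N$.

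Fix a decay rate $c>0$ and put $\lambda_0=(\lambda+c)/\epsilon$. The kernel of Smyshlyaev and Krstic [10] is

$$
K(x,\xi)=-\lambda_0\,\xi\,\frac{I_1\big(\sqrt{\lambda_0(x^2-\xi^2)}\big)}{\sqrt{\lambda_0(x^2-\xi^2)}},
$$

where $I_1$ is the modified Bessel function. It is smooth on $0\le\xi\le x\le1$ and satisfies

$$
K_{xx}-K_{\xi\xi}=\lambda_0K,\qquad K(x,0)=0,\qquad K(x,x)=-\lambda_0x/2. \tag{2.2}
$$

These are also the kernel equations of [12, Section 3], where the closed form is printed without its minus sign.

Let $\phi_1,\dots,\phi_m\in L^2(0,1)$ be the shape functions, with modes $\phi_{k,n}$. Let $\Phi$ be the $N\times m$ matrix with entries $\Phi_{nk}=\phi_{k,n}$. Throughout, we assume the hypotheses of [12, Theorem 2]:

$$
N\ge\sqrt{\frac{c+\lambda}{\pi^2\epsilon}},\qquad \operatorname{rank}\Phi=N. \tag{2.3}
$$

With $\Phi^\dagger$ the pseudoinverse, the feedback of [12] is $U(t)=Fu(t)$, where

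$$
Ff=\sum_{l=1}^N\langle K(1,\cdot),f_l\rangle\,\psi_l,\qquad \psi_l=\sum_{k=1}^m(\Phi^\dagger)_{kl}\,\phi_k. \tag{2.4}
$$

The operator $F:L^2(Q)\to L^2(0,1)$ is bounded and has finite rank. Since $\Phi\Phi^\dagger=I$, we have $P\psi_l=\sin(l\pi y)$. Thus

$$
F=FP,\qquad (Ff)_n=\langle K(1,\cdot),f_n\rangle\quad\text{for } n\le N. \tag{2.5}
$$

**Definition 1 (Solutions and Compatible States).** Let $X=H^2(0,1)\cap H^1_0(0,1)$. A *solution* is a function $u\in C([0,\infty);L^2(Q))$ such that, for all $n\ge1$ and $\zeta\in X$,

$$
\frac{d}{dt}\langle u_n,\zeta\rangle=\big\langle u_n,\ \epsilon\zeta''+(\lambda-\epsilon n^2\pi^2)\zeta\big\rangle-\epsilon\,\zeta'(1)\,(Fu)_n. \tag{2.6}
$$

A state $f\in H^1(Q)$ is *compatible* if its trace is $Ff$ on the edge $x=1$ and zero on the other edges.

Equation (2.6) is (2.1) tested against $\zeta(x)\sin(n\pi y)$, so classical and variational solutions satisfy it. It suffices to check it for $\zeta=\sin(j\pi x)$, $j\ge1$, because these functions span a dense subspace of $X$.

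We now normalize. Replacing $u(t)$ by $e^{ct/\epsilon}u(t/\epsilon)$ changes $(\epsilon,\lambda)$ to $(1,\lambda_0)$ and leaves $F$ unchanged. *Decay at rate $c$ then becomes boundedness.* All computations below use these variables, while Theorems 2 and 3 are stated in the original ones.

Set

$$
e_{jn}=2\sin(j\pi x)\sin(n\pi y),\qquad \mu_{jn}=\pi^2(j^2+n^2),\qquad \nu_{jn}=\mu_{jn}-\lambda_0,
$$

and write $f_{jn}=\langle f,e_{jn}\rangle$. Recall that $f\in H^1_0(Q)$ if and only if $\sum\mu_{jn}f_{jn}^2<\infty$, and that the sum then equals $\|\nabla f\|^2$. By (2.3) we have $\lambda_0\le N^2\pi^2$, so

$$
\delta\mu_{jn}\le\nu_{jn}\le\mu_{jn}\quad\text{for } n>N,\qquad \delta:=1-\lambda_0/\mu_{1,N+1}>0. \tag{2.7}
$$

### 2.2. The backstepping transformation

Define

$$
(Tf)(x)=f(x)-\int_0^xK(x,\xi)f(\xi)\,d\xi .
$$

This Volterra transformation is invertible on $L^2(0,1)$. Acting in $x$, it is invertible on $L^2(Q)$, and $T^{\pm1}$ commute with $P$ and $\partial_y$. Both are also bounded on $H^1(Q)$, because $\partial_x(I-T)$ is bounded on $L^2(Q)$ and $T^{-1}=I+(I-T)T^{-1}$.

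The next statement is the usual backstepping computation [10], written out for the solutions of Definition 1.

**Proposition 1 (Target System).** *Let $u\in C([0,\infty);L^2(Q))$ and $w=TPu$. Then (2.6) holds for all $n\le N$ if and only if $w_{jn}(t)=e^{-\mu_{jn}t}w_{jn}(0)$ for all $j,n$.*

*Proof.* Let $\zeta=T^*\theta$, that is, $\zeta(\xi)=\theta(\xi)-\int_\xi^1K(x,\xi)\theta(x)\,dx$. The integral vanishes at $\xi=0$ and $\xi=1$, and has one more derivative than $\theta$. Hence $T^*$ maps $X$ onto $X$, and $\zeta'(1)=\theta'(1)$ for $\theta\in X$.

With $\kappa(\xi)=K(\xi,\xi)$, differentiation and integration by parts give

$$
\begin{aligned}
\zeta''&=\theta''+(\kappa\theta)'+K_\xi(\xi,\xi)\theta-\int_\xi^1K_{\xi\xi}\,\theta\,dx,\\
T^*\theta''&=\theta''-\theta'(1)K(1,\xi)+\kappa\theta'-K_x(\xi,\xi)\theta-\int_\xi^1K_{xx}\,\theta\,dx .
\end{aligned}
$$

Subtracting and using (2.2), we get

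$$
\zeta''+\lambda_0\zeta-\zeta'(1)K(1,\cdot)=T^*\theta''. \tag{2.8}
$$

By (2.5) and (2.8), equation (2.6) for $n\le N$ reads $\frac{d}{dt}\langle w_n,\theta\rangle=\langle w_n,\theta''-n^2\pi^2\theta\rangle$. By density, it suffices to take $\theta=\sin(j\pi x)$, which gives the claim. ∎

### 2.3. The harmonic lifting

For $U\in L^2(0,1)$, let

$$
(DU)(x,y)=\sum_{n\ge1}U_n\,\frac{\sinh(n\pi x)}{\sinh(n\pi)}\,\sin(n\pi y). \tag{2.9}
$$

Then $\|DU\|\le\|U\|$. Each term is harmonic, so Green's formula, applied term by term, gives

$$
\mu_{jn}(DU)_{jn}=-\int_0^1U(y)\,\partial_xe_{jn}(1,y)\,dy .
$$

This has two consequences. First, (2.6) with $\zeta=\sin(j\pi x)$ becomes

$$
\dot u_{jn}+\nu_{jn}u_{jn}=\mu_{jn}(DFu)_{jn}. \tag{2.10}
$$

Second, if $f$ is compatible, Green's formula gives $\langle\nabla f,\nabla e_{jn}\rangle=\mu_{jn}(f-DFf)_{jn}$. The fields $\nabla e_{jn}/\sqrt{\mu_{jn}}$ are orthonormal, so Bessel's inequality yields

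$$
\sum_{j,n}\mu_{jn}(f-DFf)_{jn}^2\le\|\nabla f\|^2. \tag{2.11}
$$

## 3. Exponential Stability in the $H^1$ Norm

**Theorem 2 ($H^1$ Stability with Finitely Many Actuators).** *Let $c>0$ and $\phi_1,\dots,\phi_m\in L^2(0,1)$, and assume (2.3). There is a constant $M$ such that every solution of (2.1), (2.4) with compatible initial state satisfies*

$$
\|u(t)\|_{H^1(Q)}\le Me^{-ct}\|u(0)\|_{H^1(Q)} \tag{3.1}
$$

*at every time $t$ at which $u(t)\in H^1(Q)$. In particular, (3.1) holds for all $t\ge0$ if the solution is $H^1$-valued.*

*Proof.* Put $R=\|u(0)\|_{H^1}$, and let $C$ denote constants independent of $u$ and $t$. In the normalized variables we must show that $\|u(t)\|_{H^1}\le CR$. Define

$$
w=TPu,\qquad v=(I-P)(u-DFu),\qquad B=(I-P)DFT^{-1}.
$$

The operator $B$ is bounded on $L^2(Q)$ and has finite rank. Since $F=FP$, we have $Bw=(I-P)DFu$, and therefore

$$
u=T^{-1}w+v+Bw. \tag{3.2}
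$$

We bound the three terms in turn.

*Step 1 (Controlled modes).* By compatibility and (2.5), each of the finitely many modes of $w(0)$ vanishes at $x=0$ and $x=1$. Thus $w(0)\in H_0^1(Q)$, with norm at most $CR$. Proposition 1 gives $w_{jn}(t)=e^{-\mu_{jn}t}w_{jn}(0)$, so

$$
\|w(t)\|_{H^1}\le CR,\qquad \int_0^\infty\|w\|^2dt\le\int_0^\infty\|w_t\|^2dt=\tfrac12\|\nabla w(0)\|^2\le CR^2. \tag{3.3}
$$

In particular, $\|T^{-1}w(t)\|_{H^1}\le CR$.

*Step 2 (Uncontrolled modes).* We have $v_{jn}=0$ for $n\le N$. For $n>N$, substituting $u_{jn}=v_{jn}+(Bw)_{jn}$ in (2.10) gives

$$
\dot v_{jn}+\nu_{jn}v_{jn}=g_{jn},\qquad g=B(\lambda_0w-w_t).
$$

Square this equation and keep only the cross term on the left:

$$
\nu_{jn}\frac{d}{dt}v_{jn}^2\le g_{jn}^2 .
$$

Integrate in time and sum. By (2.7), (2.11) and (3.3),

$$
\delta\sum\mu_{jn}v_{jn}(t)^2\le\sum\mu_{jn}v_{jn}(0)^2+\int_0^\infty\|g\|^2dt\le CR^2 .
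$$

Hence $v(t)\in H_0^1(Q)$ and $\|v(t)\|_{H^1}\le CR$.

*Step 3 (Lifted input).* Suppose $u(t)\in H^1(Q)$. By (3.2) and the first two steps, $Bw(t)$ lies in $\operatorname{ran}B\cap H^1(Q)$. This is a fixed finite-dimensional space, so the $H^1$ and $L^2$ norms are equivalent on it. Therefore $\|Bw(t)\|_{H^1}\le C\|Bw(t)\|\le CR$. ∎

Step 2 is the standard energy estimate for a self-adjoint parabolic equation. The lifting has removed the boundary flux from it, so nothing has to be absorbed and no parameter has to be chosen.

## 4. Well-Posedness and the Scope of the $H^1$ Estimate

### 4.1. Solutions and decay in $L^2$

In $L^2$ the input need not be differentiated. We estimate each Fourier coefficient directly, as Karafyllis and Krstic [4] do for boundary disturbances in one dimension.

**Theorem 3 (Well-Posedness and $L^2$ Stability).** *Let $c>0$ and $\phi_1,\dots,\phi_m\in L^2(0,1)$, and assume (2.3). Every initial state in $L^2(Q)$ gives a unique solution, and $\|u(t)\|\le Me^{-ct}\|u(0)\|$ for all $t\geq0$, with $M$ independent of $u(0)$.*

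*Proof.* By Proposition 1, the equations with $n\le N$ have exactly one solution $Pu=T^{-1}w$, and $\|w(t)\|\le\|w(0)\|\le C\|u(0)\|$. For $n>N$, equation (2.10) is equivalent to

$$
u_{jn}(t)=e^{-\nu_{jn}t}u_{jn}(0)+\mu_{jn}\int_0^te^{-\nu_{jn}(t-s)}\langle w(s),B^*e_{jn}\rangle\,ds .
$$

By (2.7),

$$
\sup_{t\ge0}|u_{jn}(t)|\le|u_{jn}(0)|+\delta^{-1}\|B^*e_{jn}\|\,\|w(0)\| .
$$

Since $B$ has finite rank, $\sum\|B^*e_{jn}\|^2<\infty$. The series for $(I-P)u$ therefore converges in $L^2(Q)$, uniformly in $t$, to a continuous function of norm at most $C\|u(0)\|$. ∎

### 4.2. Which solutions satisfy the $H^1$ estimate

The next result shows that neither qualification in Theorem 2 can be removed.

**Proposition 4 (Compatibility and Actuator Regularity).** *Under the hypotheses of Theorem 3, the following hold.*

*(a) If a solution is bounded in $H^1(Q)$ on some interval $[0,\tau_0]$ with $\tau_0>0$, then its initial state is compatible.*

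*(b) Suppose that*

$$
\sum_{n\ge1}n\,\psi_{l,n}^2<\infty\qquad\text{for } l=1,\dots,N. \tag{4.1}
$$

*Then every solution with compatible initial state is $H^1$-valued, and so satisfies (3.1) for all $t\ge0$.*

*(c) If (4.1) fails, there is a compatible state in $C^\infty(\overline Q)$ whose solution lies outside $H^1(Q)$ for every $t>0$.*

*Proof.* (a) The averages $f=\tau^{-1}\int_0^\tau u\,dt$, for $0<\tau\le\tau_0$, are bounded in $H^1(Q)$. They tend to $u(0)$ in $L^2$ as $\tau\to0$, hence also weakly in $H^1$. Compatible states form a closed subspace of $H^1(Q)$, so it suffices to show that each $f$ is compatible.

Averaging (2.10) gives

$$
\mu_{jn}(f-DFf)_{jn}=\lambda_0f_{jn}-\tau^{-1}\big(u(\tau)-u(0)\big)_{jn}.
$$

The right side is square summable, so $f-DFf\in H^1_0(Q)$. Thus $DFf$ lies in $H^1(Q)$ and has the same trace as $f$. By (2.9), it is smooth for $x<1$, vanishes on the three uncontrolled edges, and tends to $Ff$ in $L^2(0,1)$ as $x\to1$. So $f$ is compatible.

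(b) Let $u(0)$ be compatible. By (3.2) and Steps 1 and 2, $u(t)\in H^1(Q)$ if and only if $(I-P)DFu(t)\in H^1(Q)$. Parseval's identity in $y$, followed by integration in $x$, gives

$$
\|\nabla DU\|^2=\frac\pi2\sum_n n\coth(n\pi)\,U_n^2,
$$

where both sides may be infinite. Hence

$$
u(t)\in H^1(Q)\iff\sum_n n\,(Fu(t))_n^2<\infty. \tag{4.2}
$$

Since $Fu(t)$ is a combination of the $\psi_l$, part (b) follows.

(c) Let $\psi_l$ violate (4.1). For large $j$, the number $\omega_j=\sqrt{j^2\pi^2+\lambda_0}$ lies strictly between $j\pi$ and $(j+1)\pi$. We may therefore define $p_j(x)=\sin(\omega_jx)/\sin\omega_j$.

With $\theta=\sin(j\pi x)$, identity (2.8) becomes $\zeta''+\omega_j^2\zeta=\zeta'(1)K(1,\cdot)$, where $\zeta'(1)\ne0$. Pairing with $p_j$ and integrating by parts gives

$$
\langle K(1,\cdot),p_j\rangle=1=p_j(1).
$$

Thus $e^{-\mu_{jl}t}p_j(x)$ is a classical solution of the closed-loop equation for mode $l$.

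Take $u(0)=(p_j-p_{j+1})(x)\sin(l\pi y)$. This state is smooth, vanishes on $\partial Q$ and satisfies $Fu(0)=0$, so it is compatible. By the uniqueness of the low modes in Proposition 1,

$$
Fu(t)=\big(e^{-\mu_{jl}t}-e^{-\mu_{j+1,l}t}\big)\psi_l .
$$

For $t>0$ this is a nonzero multiple of $\psi_l$, and (4.2) completes the proof. ∎

If a solution starts in $H^1(Q)$ and satisfies (3.1) for all $t$, with any constant, then it is $H^1$-valued, and by (a) its initial state is compatible. Theorem 2 therefore covers every solution for which the inequality of [12, Theorem 2] is true.

Condition (4.1) holds, for example, when all $\phi_k\in H^1_0(0,1)$. It fails for the piecewise constant actuators proposed in [12], the indicator functions of the intervals $[(k-1)/m,k/m]$. For these,

$$
\phi_{k,n}=\frac{2}{n\pi}\Big[\cos\frac{n\pi(k-1)}m-\cos\frac{n\pi k}m\Big].
$$

Whenever (2.3) holds, the sequence $n\psi_{1,n}$ is thus $2m$-periodic and equals $1$ at $n=1$. It follows that

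$$
\sum_n n\,\psi_{1,n}^2\ge\sum_{q\ge0}\frac1{1+2mq}=\infty .
$$

The simplest instance is $m=N=1$, $\phi_1\equiv1$ and $\lambda+c\le\epsilon\pi^2$.

So [12, Theorem 2] is false if it is read as also asserting that solutions remain in $H^1$. The argument there does not detect this for two reasons. Its functional contains no $y$-derivative, and its equation (3.45) omits the boundary term $(\epsilon n^2\pi^2-\lambda)\,\partial_xu_n(t,1)\,U_n(t)$. The piecewise constant design is nevertheless stabilizing at rate $c$ in $L^2$, by Theorem 3.

## 5. Conclusions

The decomposition $u=T^{-1}w+v+Bw$ reduces the stability theorem of [12] to the explicit heat flow, one scalar inequality and the equivalence of norms in finite dimensions. Under the original hypotheses (2.3), with $L^2$ shape functions, it gives the $H^1$ estimate for every $H^1$-valued solution with compatible initial state. All compatible states give such solutions exactly when (4.1) holds. The prescribed decay rate in $L^2$ requires neither compatibility nor (4.1).
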